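# On the effect of using the empirical error distribution without a threshold in a deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deconvolution estimator built on a wrong error law has a limiting risk $d_{\mathcal F}$, which may be infinite. We study $d_{\mathcal F}$ when the wrong law is the empirical distribution of $m$ observed errors and no threshold is applied. The error density has bounded variation and all moments. For $m\ge10$ and any $L_2$-bounded class, $d_{\mathcal F}$ is almost surely finite. If the Fourier transforms of error and target follow regular power laws and the target is not too smooth, $d_{\mathcal F}$ exceeds the usual rate by a factor of order $\log m$ and has Landau fluctuations. For the same errors and Sobolev balls in a range of smoothness, the loss is polynomial and the limit law is Fréchet. For normal errors and a power-law target, nothing is lost to first order.

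## 1 Introduction

In density deconvolution one observes $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$. All variables are independent, the $X_j$ have the unknown density $f$, and the errors have density $g$. The classical estimators (Stefanski and Carroll (1990), Fan (1991)) divide the empirical Fourier transform of the data by the Fourier transform $\psi=\psi_g$ of $g$.

Meister (2004) asked what happens if one divides by a wrong function $\xi$. Under his consistency conditions, the maximal mean integrated square error (MISE) over a class $\mathcal F$ tends to
$$d_{\mathcal F}(g,\xi)=\frac1{2\pi}\sup_{f\in\mathcal F}\int\Big|\frac{\psi(t)}{\xi(t)}-1\Big|^2|\psi_f(t)|^2\,dt .$$
He showed that this distance can be infinite, for instance when double exponential errors are taken to be normal.

His $\xi$ need not be the transform of a density. It only has to stay away from zero on bounded intervals. This suggests the choice
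$$\xi_m(t)=\frac1m\sum_{j=1}^m e^{it\varepsilon_j'},$$
where $\varepsilon'_1,\dots,\varepsilon'_m$ is an independent sample from $g$. The function $\xi_m$ does not decay, and it returns arbitrarily close to zero again and again. Does this misspecification make the risk explode? If not, how large is $d_{\mathcal F}(g,\xi_m)$?

Division by $\xi_m$ goes back to Diggle and Hall (1993). Later work keeps away from its small values. Neumann (1997) discards the frequencies with $|\xi_m|<m^{-1/2}$. Thresholds are also used by Johannes (2009), who obtained minimax rates over Sobolev classes, and by Comte and Lacour (2011). Dattner, Reiß and Trabs (2016) use the plain quotient on a frequency range where $\xi_m$ is unlikely to be small. To our knowledge, the risk of the plain quotient beyond that range has not been determined.

It is governed by the near-zeros of $\xi_m$. Near-zeros of random trigonometric polynomials were studied by Konyagin and Schlag (1999). Yakir and Zeitouni (2021) proved a Poisson limit for Gaussian coefficients, and Cook and Nguyen (2021) proved universality of the minimum modulus. From these papers we take the local linearization and the use of a local limit theorem for positions and velocities. Their theorems do not cover $\xi_m$, whose frequencies are random and whose mean varies with $t$. The passage from Poisson points to stable laws is classical (LePage, Woodroofe and Zinn (1981)).

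In section 2 we show that the risk almost surely stays bounded, for $m\ge10$, $L_2$-bounded classes, and error densities of bounded variation with all moments. Section 3 gives the limit behaviour of the distance as $m\to\infty$, for power-law and for normal error transforms. Section 4 compares $\xi_m$ with three modifications of it, and section 5 draws practical conclusions. The proofs are in section 6.

## 2 Asymptotic behaviour

We consider the estimator
$$\hat f_n(x)=\frac1{2\pi}\int_{-\omega_n}^{\omega_n}e^{-itx}\,\frac1n\sum_{j=1}^n\frac{e^{itY_j}}{\xi_m(t)}\,dt .$$
Let $R_n(\mathcal F)$ be its maximal MISE over $\mathcal F$, conditionally on the error sample, and put $Q=|\psi/\xi_m-1|^2$. By lemma 1 of Meister (2004), $2\pi$ times the conditional MISE equals
$$\int_{|t|\le\omega_n}\Big(\frac{1-|\psi_f\psi|^2}{n|\xi_m|^2}+Q|\psi_f|^2\Big)dt+\int_{|t|>\omega_n}|\psi_f|^2dt .$$
Since $Q\le2+2|\psi/\xi_m|^2$, it follows that
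$$2\pi|R_n(\mathcal F)-d_{\mathcal F}(g,\xi_m)|\le\frac1n\int_{|t|\le\omega_n}\frac{dt}{|\xi_m|^2}+\sup_{f\in\mathcal F}\int_{|t|>\omega_n}\Big(3+2\Big|\frac\psi{\xi_m}\Big|^2\Big)|\psi_f|^2dt. \tag{2.1}$$

Throughout the paper we assume:

**(G)** The density $g$ has finite total variation $V$ and finite moments of all orders.

Then $|\psi(t)|\le V/|t|$. We write $\theta$ and $\sigma^2$ for the mean and variance of $g$, and set
$$S=\sqrt m\,\xi_m,\qquad \mu=\sqrt m\,\psi,\qquad Z=S-\mu,\qquad u=|\mu|^2 .$$
Thus $Q=|Z|^2/|S|^2$. This function is even, so it suffices to consider $t\ge0$. Norms of functions on $\mathbb C^k$ refer to Lebesgue measure.

**Lemma 1** *For $t_0>0$ and $p\ge0$ there is a constant $C$ such that the following hold for all $m\ge10$ and $t\ge t_0$.*

*(a) For measurable $H\ge0$ on $\mathbb C$,*
$$E\big[(1+|Z(t)|+|Z'(t)|)^pH(S(t))\big]\le C\|H\|_1 .$$
*If $H$ vanishes for $|z|>2$, the right side may be multiplied by $(1+u(t))^{-p}$.*

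*(b) For $0<\eta\le1$,*
$$P\big(\min_{[t,t+1]}|S|\le\eta\big)\le C\eta\sup_{[t,t+1]}(1+|\mu'|)(1+u)^{-p}.$$

*(c) For $0<\eta\le1/2$,*
$$E\big[(1+|Z(t)|)^2|S(t)|^{-2};\ |S(t)|\ge\eta\big]\le C\,\frac{\log(1/\eta)}{1+u(t)} .$$

**Theorem 1** *Assume (G) and fix $m\ge10$.*

*(a) Almost surely, $\xi_m$ has no real zero, and $\int(1+|t|)^{-1-\gamma}|\xi_m(t)|^{-2}dt<\infty$ for every $\gamma>0$.*

*(b) Almost surely, $d_{\mathcal F}(g,\xi_m)<\infty$ for every $L_2$-bounded class $\mathcal F$. Moreover $R_n(\mathcal F)\to d_{\mathcal F}(g,\xi_m)$, provided that $\omega_n\to\infty$, $\omega_n=O(n^{1-\gamma})$ for some $\gamma>0$, and $\sup_{f\in\mathcal F}\int_{|t|>\omega_n}|\psi_f|^2\to0$.*

*(c) If $\psi\psi_f$ has unbounded support for some $f\in\mathcal F$, then $E\,d_{\mathcal F}(g,\xi_m)=\infty$.*

So the usual average over the error sample is infinite, although almost every single error sample gives a finite limit. We therefore study the distribution of the distance.

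## 3 Distance $d_{\mathcal F}$ for a large error sample

Smooth errors are described by the following condition.

**(S)** $\psi$ vanishes nowhere. For some $A,\alpha>0$ and $a\ge1$, as $t\to\infty$,
$$|\psi(t)|=At^{-a}(1+O(t^{-\alpha})),\qquad\psi'(t)=o(t^{-a}),\qquad\psi''(t)=O(t^{-a}).$$

Examples are the double exponential density ($a=2$) and the gamma densities of shape $a\ge1$. Under (S) we put
$$T=(A^2m)^{1/(2a)},$$
so that $u(Ts)\to s^{-2a}$. Near the frequency $T$, the transform $\psi$ is as large as its sampling error.

Below, $N,N_1,N_2$ are independent complex normal variables with density $\pi^{-1}e^{-|z|^2}$, and $\Rightarrow$ denotes convergence in distribution. Two lemmas describe $S$ at high frequencies.

**Lemma 2** *Assume (G) and (S), and fix $k$, $K$ and $\lambda_0>0$. Let $U(x)=(q_l(x)e^{it_lx})_{l\le k}$, where $t_l\ge\sqrt T$, $|q_l(0)|\le1$ and $|q_l'|\le1$. Suppose that the covariance matrix of $U(\varepsilon_1')$ in $\mathbb R^{2k}$ has all eigenvalues at least $\lambda_0$. Let $\varphi$ be the normal density with the mean and covariance of $U_m=m^{-1/2}\sum_jU(\varepsilon'_j)$. Then for large $m$, uniformly in the $t_l$, the $q_l$ and integrable Lipschitz functions $H$,*
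$$\Big|EH(U_m)-\int H\varphi\Big|\le Cm^{-1/2}\|H\|_1+Cm^{-K}\operatorname{Lip}(H).$$

Fix $\delta\in(0,1)$ and let $J=[\delta T,T/\delta]$. A *dip* is a local minimum point $t^*\in J$ of $|S|$ with $|S(t^*)|\le T^{-0.99}$. Its *mark* is
$$(s,r,v)=\big(t^*/T,\ T|S(t^*)|,\ |S'(t^*)|\big).$$
Let $P_s$ be the law of $|\theta s^{-a}+\sigma N|$, and define
$$\Pi(ds,dr,dv)=\frac2\pi\,e^{-s^{-2a}}\,v\;ds\,dr\,P_s(dv).$$

**Lemma 3** *Assume (G) and (S).*

*(a) With probability tending to one, every $t\in J$ with $|S(t)|\le T^{-0.99}$ is within $T^{-4/5}$ of a dip, distinct dips are more than $T^{1/5}$ apart, and uniformly over all dips and $|t-t^*|\le T^{-1/5}$,*
$$|S(t)|^2=(r/T)^2+(1+o(1))\,v^2(t-t^*)^2 .$$

*(b) For each $\Lambda>0$, the marks with $r\le\Lambda$ converge in distribution, as a finite point process, to the Poisson process on $[\delta,1/\delta]\times[0,\Lambda]\times(0,\infty)$ with intensity $\Pi$.*

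We first treat classes with a pointwise bound on the Fourier transforms. A class consisting of one density is allowed.

**(F)** $\mathcal F$ contains a density $f_0$ with $|\psi_f|\le|\psi_{f_0}|$ for all $f\in\mathcal F$. For some $B,\alpha>0$ and $\beta>1/2$, $|\psi_{f_0}(t)|=Bt^{-\beta}(1+O(t^{-\alpha}))$ as $t\to\infty$.

Let $L$ have the Landau distribution. This is the 1-stable law with $Ee^{-\lambda L}=\lambda^\lambda$ for $\lambda>0$, and it satisfies $P(L>x)\sim1/x$.

**Theorem 2** *Assume (G), (S) and (F) with $\beta<a+1/2$, and put $\kappa=(2\beta-1)/(2a)$. There is a constant $b$, depending only on $a,\beta,\theta,\sigma$, such that as $m\to\infty$,*
$$\frac{\pi a\,T^{2\beta-1}}{B^2\,\Gamma(1+\kappa)}\;d_{\mathcal F}(g,\xi_m)-\log T\ \Rightarrow\ L+b .$$
*In particular, in probability,*
$$d_{\mathcal F}(g,\xi_m)\sim\frac{B^2\,\Gamma(1+\kappa)}{2\pi a^2}\,(A^2m)^{-\kappa}\log m .$$
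*Both statements also hold for $R_n(\mathcal F)$ if $n,m\to\infty$ with $T^{1+\gamma}\le\omega_n=O(n^{1/(2a+2\beta)})$ for some $\gamma>0$.*

The order $n^{1/(2a+2\beta)}$ is that of the usual cut-off for a known error density.

Next we consider the Sobolev ball $\mathcal S$ of all densities with $\frac1{2\pi}\int(1+t^2)^\nu|\psi_f|^2dt\le R$. In $d_{\mathcal S}$ the supremum is taken after the error sample is fixed. The worst density can therefore concentrate its transform at a single dip.

**Theorem 3** *Assume (G) and (S), and let $1/2<\nu<a+1$ and $R>0$. For every $y>0$, as $m\to\infty$,*
$$P\big(T^{2\nu-2}d_{\mathcal S}(g,\xi_m)\le Ry\big)\to\exp(-c_\nu y^{-1/2}),$$
*where*
$$c_\nu=\frac2\pi\int_0^\infty s^{-a-\nu}e^{-s^{-2a}}\,E|\theta s^{-a}+\sigma N|\,ds .$$
*In particular, $d_{\mathcal S}(g,\xi_m)\to\infty$ in probability if $1/2<\nu<1$.*

For $\theta=0$ the constant is $c_\nu=\frac{\sigma}{2a\sqrt\pi}\,\Gamma\big(\frac{a+\nu-1}{2a}\big)$.

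Normal errors behave differently, because their transform passes through the level $m^{-1/2}$ too quickly for dips to matter.

**Theorem 4** *Let $g$ be the $N(0,\sigma^2)$ density and assume (F). As $m\to\infty$, in probability,*
$$d_{\mathcal F}(g,\xi_m)\sim\frac{B^2}{\pi(2\beta-1)}\Big(\frac{\log m}{\sigma^2}\Big)^{1/2-\beta}.$$

## 4 Selection of the error density

We compare $\xi_m$ with three natural modifications.

- **Thresholding.** Neumann's rule replaces $Q$ by $\tilde Q$, which equals $Q$ where $|S|\ge1$ and $1$ elsewhere. By (6.1) below,
$$\tilde Q\le C(1+|Z|)^4/(1+u).$$
In the setting of theorem 2, the resulting distance has mean $O(m^{-\kappa})$. In the setting of theorem 3, (6.2) shows that it is $O_P(m^{\gamma-\min(1,\nu/a)})$ for every $\gamma>0$. This is the minimax exponent in $m$ found by Johannes (2009). Without the threshold, the orders are $m^{-\kappa}\log m$ and $m^{(1-\nu)/a}$. For normal errors, the proof of theorem 4 also applies to $\tilde Q$ and gives the same equivalent.

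- **Using symmetry.** If $g$ is known to be symmetric, one may want to use $\operatorname{Re}\xi_m$. Almost surely this function is almost periodic with mean value zero, and it equals one at the origin. Hence it has a real zero. As it is Lipschitz, $d_{\mathcal F}(g,\operatorname{Re}\xi_m)=\infty$ whenever $\psi\psi_f$ vanishes nowhere for some $f\in\mathcal F$.

- **Smoothing.** A normal kernel estimate of $g$ has transform $\xi_m(t)e^{-h^2t^2/2}$, of modulus at most $e^{-h^2t^2/2}$. Under (S) and (F) its distance is infinite for every $h>0$.

As an example, let $g$ and $f_0$ both be the double exponential density, with transform $1/(1+t^2)$. A normal working density gives an infinite distance, as Meister (2004) observed. So do the symmetrized and the smoothed empirical law. The raw empirical law gives
$$\frac{2\pi}{\Gamma(7/4)}\,m^{3/4}\,d_{\mathcal F}(g,\xi_m)-\frac14\log m\ \Rightarrow\ L+b .$$

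## 5 Consequences

Within the assumptions of the theorems, three rules follow.

- The raw empirical error law does not make the risk explode as $n$ grows. Symmetrizing or smoothing it, without adding a threshold, can do so.
- For smooth errors a threshold should be used. Omitting it costs a logarithmic factor for a fixed power-law target and a power of $m$ over a Sobolev ball. For $1/2<\nu<1$, the worst-case limiting risk even diverges as the error sample grows.
- For normal errors and classes of type (F), the threshold makes no first-order difference. For this kind of misspecification the smooth errors are the delicate ones, in contrast to the rule of Meister (2004) for fixed working densities.

## 6 Proofs

Constants $C,c>0$ may change from line to line. We start with two general estimates. From $|\mu|\le|S|+|Z|$ we get
$$\frac1{\max(1,|S|^2)}\le C\,\frac{(1+|Z|)^2}{1+u}. \tag{6.1}$$
By Rosenthal's inequality, each derivative $Z^{(j)}(t)$ has moments of all orders, bounded uniformly in $t$ and $m$. The same holds for
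$$\sup_{[t,t+1]}|Z^{(j)}|\le\int_t^{t+1}\big(|Z^{(j)}|+|Z^{(j+1)}|\big).$$
A union bound therefore gives, for all $j$ and all $\gamma,K>0$,
$$P\big(|Z^{(j)}(t)|>(T+t)^\gamma\text{ for some }t\ge0\big)=O(T^{-K}). \tag{6.2}$$

**Proof of lemma 1:**

(a) The density of $t\varepsilon_1'$ modulo $2\pi$ is $1/(2\pi)$ times a Riemann sum of $g$ with step $2\pi/t$. Hence
$$\text{this density differs from }1/(2\pi)\text{ by at most }V/t. \tag{6.3}$$
A sum of five independent uniform unit vectors in the plane has a bounded density, because its characteristic function $J_0(|y|)^5$ is integrable. By (6.3), a sum of five terms $e^{it\varepsilon'_j}$ also has a bounded density, uniformly in $t\ge t_0$.

We use the following result of Bobkov and Chistyakov (2014). If independent vectors in the plane have densities bounded by $M_j$, then their sum has a density bounded by $C(\sum_j M_j^{-1})^{-1}$. So a sum of $k\ge5$ terms $e^{it\varepsilon'_j}$ has density at most $C/k$.

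Split the sample into two halves, and write $S=S_1+S_2$ and $Z=Z_1+Z_2$ accordingly. Each $S_i(t)$ has density at most $C$, and
$$(1+|Z|+|Z'|)^p\le C\sum_{i=1}^2(1+|Z_i|+|Z_i'|)^p .$$
In the $i$-th term, condition on the $i$-th half and integrate $H$ against the density of the other half. This proves the first claim. The second follows from (6.1) and the first claim with a larger $p$.

(b) If the minimum is at most $\eta$, then either $|S(t)|\le2\eta$ or
$$\int_t^{t+1}|S'|\,1\{|S|\le2\eta\}\ge\eta .$$
Apply Markov's inequality, $|S'|\le|\mu'|+|Z'|$ and (a).

(c) On $|S|\le1$, use (a) with $H(z)=|z|^{-2}1\{\eta\le|z|\le1\}$. On $|S|>1$, use (6.1). ■

We record a consequence. Suppose that $\psi$ has no zeros and $|\psi'|\le Ct|\psi|$ for $t\ge2$. This holds under (S) and for normal errors. By (b), the event that $|S(t)|\ge\eta t^{-3}$ for all $t\ge2$ has probability at least $1-C\eta$. By (c), for any deterministic weights $W=W_m\ge0$,
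$$\int_2^\infty W\,\frac{(1+|Z|)^2}{|S|^2}\,dt=O_P\Big(\int_2^\infty W\,\frac{\log t}{1+u}\,dt\Big). \tag{6.4}$$
On $[0,2]$ we have $\sup Q=O_P(1/m)$ and $\sup|\xi_m|^{-1}=O_P(1)$.

**Proof of theorem 1:**

(a) For fixed $m$, the function $\mu'$ is bounded. Letting $\eta\to0$ in lemma 1(b) excludes zeros in $[t_0,\infty)$ for every $t_0>0$, and $\xi_m(0)=1$. By lemma 1(b) and the Borel–Cantelli lemma, almost surely $|S(t)|\ge t^{-2}$ for all large $t$. By lemma 1(c),
$$E\int_2^\infty t^{-1-\gamma}|S|^{-2}\,1\{|S|\ge t^{-2}\}\,dt<\infty .$$
This proves (a).

(b) Part (a) and $|\psi|\le\min(1,V/|t|)$ give $\psi/\xi_m\in L_2$. As $|\psi_f|\le1$,
$$d_{\mathcal F}(g,\xi_m)\le2\sup_{f\in\mathcal F}\|f\|_2^2+\frac1\pi\int|\psi/\xi_m|^2<\infty .$$
The first term in (2.1) is $O(\omega_n^{1+\gamma}/n)=o(1)$ by (a). The second term tends to zero as well.

(c) The map $(x_j)\mapsto\sum_je^{ix_j}$ vanishes at the regular $m$-gon and is a submersion there. For $t\ge4\pi V$, (6.3) then shows that the law of $\xi_m(t)$ dominates a positive multiple of Lebesgue measure near $0$. So $EQ(t)=\infty$ for all such $t$ with $\psi(t)\ne0$. Tonelli's theorem completes the proof. ■

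**Proof of lemma 2:**

Put $\langle y,U\rangle=\operatorname{Re}\sum_l\bar y_lU_l$, and let $\chi$ be the characteristic function of $U(\varepsilon_1')$. The third moments are uniformly bounded. So there is $c_0>0$ such that $|\chi(y)|\le e^{-\lambda_0|y|^2/4}$ for $|y|\le c_0$. We claim that, for large $m$,
$$|\chi(y)|\le1-c\qquad\text{for }|y|\ge c_0. \tag{6.5}$$

Let $y(h)=(y_l(e^{-it_lh}-1))_{l\le k}$, and let $h>0$ be the first value with $|y(h)|=c_0/\sqrt k$. Choose $l$ with $|y_l|\ge|y|/\sqrt k$. Then $h\le\pi/t_l$ and $\frac2\pi|y_l|t_lh\le c_0/\sqrt k$. Hence both $h$ and $|y|h$ are $O(T^{-1/2})$. Since $|q_l'|\le1$,
$$\langle y,U(x+h)\rangle-\langle y,U(x)\rangle=\langle y(h),U(x)\rangle+O(T^{-1/2})$$
uniformly in $x$. Also $\|g(\cdot+h)-g\|_1\le Vh$. Averaging the integral for $\chi(y)$ with its translate by $h$ gives
$$|\chi(y)|\le E\big|\cos\tfrac12\langle y(h),U(\varepsilon'_1)\rangle\big|+O(T^{-1/2})\le\Big(\frac{1+|\chi(y(h))|}2\Big)^{1/2}+O(T^{-1/2}).$$
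As $|y(h)|=c_0/\sqrt k$, this proves (6.5).

We may assume $K\ge1$. Add to $U_m$ an independent standard normal vector multiplied by $m^{-K}$. This changes $EH$ by at most $Cm^{-K}\operatorname{Lip}(H)$. We compute the density of the sum by Fourier inversion.

For $|y|\le c_0\sqrt m$, with $c_0$ small enough, the characteristic functions of $U_m$ and $\varphi$ differ by at most $Cm^{-1/2}|y|^3e^{-c|y|^2}$ (Bhattacharya and Ranga Rao (1976), section 8). The added normal vector causes an error $O(m^{-2K})$ there. By (6.5), the remaining $y$ contribute $O((1-c)^mm^{2kK}+e^{-cm})$. So the density is uniformly within $Cm^{-1/2}$ of $\varphi$. ■

We use lemma 2 in two situations. Probabilities of small balls are estimated through Lipschitz majorants.

**(A)** Taking $q=1$ and $q(x)=ix$ gives the vector $(S(t_l),S'(t_l))_{l\le k}$. Let the $t_l$ and their mutual distances tend to infinity. By the Riemann–Lebesgue lemma, the covariance tends to that of $k$ independent copies of $(N_1,\,i\theta N_1+\sigma N_2)$. In particular, the lemma applies once the distances exceed a constant depending on $k$.

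**(B)** For $\tau\ge1$ we use $(S(t),S(t+\tau))$. For $0<\tau<1$ we use $(S(t),(S(t+\tau)-S(t))/\tau)$, which corresponds to $q_1=1$ and $q_2(x)=(e^{i\tau x}-1)/\tau$.

As $t\to\infty$, the covariance approaches that of a circular complex normal vector. The Hermitian covariance matrix of this vector has bounded entries and determinant
$$(1-|\psi(\tau)|^2)/\min(\tau,1)^2\ge c .$$
The approach is uniform in $\tau$. For $\tau<1$ this holds because the functions $q_lg$ and $q_lq_{l'}g$ form a relatively compact subset of $L_1$.

Put $s_1=\exp(-\sqrt{\log T})$, so that $u(t)\le T^{o(1)}$ for $t\ge s_1T$. Let $H_1,H_2\ge0$ vanish outside the unit disc and have Lipschitz constants bounded by a fixed power of $T$. Where the first coordinate lies in the unit disc, $\varphi\le Ce^{-cu(t)}$. So for $t\ge s_1T$ and all $p,K$,
$$E\,H_1(S(t))H_2(S(t+\tau))\le\frac{C\|H_1\|_1\|H_2\|_1}{\min(\tau,1)^2\,(1+u(t))^{p}}+O(T^{-K}). \tag{6.6}$$

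**Proof of lemma 3:**

(a) Put $\gamma=0.01$ and $\eta=T^{\gamma-1}$. Let $\mathcal E$ be the event that the following four statements hold.

1. $|S'|+|S''|\le T^\gamma$ on $J$.
2. $|S|>\eta$ within distance $1$ of the endpoints of $J$.
3. $|S'(t)|\ge T^{-1/10}$ whenever $t\in J$ and $|S(t)|\le\eta$.
4. No two points of $J$ at which $|S|\le\eta$ have their distance in $[T^{-1/5},T^{1/5}]$.

On $J$, both $\mu'$ and $\mu''$ are bounded. So statement 1 fails with probability $O(T^{-K})$ by (6.2). Statement 2 fails with probability $O(\eta)$ by lemma 1(b).

Under statement 1, moving to a nearest point of the grid $J\cap T^{-1}\mathbb Z$ changes $S$ and $S'$ by at most $\eta$. The grid has $O(T^2)$ points. By (A), a failure of statement 3 then has probability $O(T^2\eta^2T^{-1/5})$. By (6.6), a failure of statement 4 has probability $O(T^{3+1/5}\eta^4)$. Altogether,
$$P(\mathcal E^c)=O(T^{-1/6}).$$

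Assume $\mathcal E$, and let $t\in J$ satisfy $|S(t)|\le\eta$. Put $v=|S'(t)|$ and $I=[t-3T^{-1/5},t+3T^{-1/5}]$. By statements 1 to 3, on $I$ we have $S'=(1+o(1))S'(t)$ and
$$|S||S''|\le(\eta+6vT^{-1/5})T^\gamma=o(v^2).$$
Hence $(|S|^2)''=2v^2(1+o(1))$ on $I$. At the endpoints of $I$ we have $|S|>\eta$. So $I$ contains exactly one local minimum, which is a dip at distance at most $2\eta/v\le T^{-4/5}$ from $t$. The expansion follows from Taylor's formula, and the separation from statement 4.

(b) Let $0\le\phi\le1$ be Lipschitz with compact support in $[\delta,1/\delta]\times[0,\infty)\times(0,\infty)$. Define
$$\Phi_t(z,z')=T\,\big(1-T|\operatorname{Re}(z/z')|\big)_+\;\phi\big(t/T,\ T|z'|\,|\operatorname{Im}(z/z')|,\ |z'|\big).$$
This function has Lipschitz constant $O(T^2)$. It vanishes unless $|z|\le C/T$ and $v_0\le|z'|\le1/v_0$, for some $v_0>0$. The substitution $z=z'(x+iy)$ gives
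$$\int\Phi_t(z,z')\,dz=\frac{2|z'|}T\int_0^\infty\phi(t/T,r,|z'|)\,dr .$$

Let $I_k$ be the integral of $\prod_{l\le k}\Phi_{t_l}(S(t_l),S'(t_l))$ over the tuples in $J^k$ with mutual distances at least $T^{1/6}$. At $t=Ts$ we have $|\mu|\to s^{-a}$ and $\mu'\to0$. In the normal approximation (A), the density of $S$ at $0$ therefore tends to $\pi^{-1}e^{-s^{-2a}}$, and the law of $|S'|$ given $S=0$ tends to $P_s$. So lemma 2 yields
$$EI_k\to\Big(\int\phi\,d\Pi\Big)^k. \tag{6.7}$$

Next we show that $EI_1^p\le T^{o(1)}$ for every integer $p$. Write $I_1=\sum_iD_i$, where $D_i$ is the integral over $[i,i+1]\cap J$. Fix $\gamma'>0$. Outside an event of probability $O(T^{-K})$, we have $|S''|\le T^{\gamma'}$ on $J$. That event is negligible because $I_1\le CT^2$.

Cut $[i,i+1]$ into $O(T^{\gamma'})$ pieces on which $S'$ varies by at most $v_0/2$. On a piece where $|S'|\ge v_0$ somewhere, a fixed projection of $S$ moves monotonically with speed at least $v_0/2$. So $S$ spends time $O(1/T)$ of this piece in the disc $|z|\le C/T$. Thus $D_i\le CT^{\gamma'}$.

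If the indices $i_1,\dots,i_j$ are separated by a large enough constant, (A) gives $E\prod_lD_{i_l}\le CT^{-j}$. Expand $I_1^p$. In each term keep a maximal separated subfamily of the factors, and bound the others by $CT^{\gamma'}$. This gives $EI_1^p\le CT^{p\gamma'}$, as required. Since $I_k\le I_1^k$, the Cauchy–Schwarz inequality gives $E[I_k;\mathcal E^c]\to0$.

On $\mathcal E$, part (a) shows that the integrand of $I_1$ is supported within $O(1/T)$ of dips with $r\le C$ and $v\ge v_0/2$. At such a dip, $S/S'$ is purely imaginary. Within distance $O(1/T)$ of it,
$$(S/S')'=1-SS''/(S')^2=1+O(T^{\gamma-1}).$$
So each dip contributes $\phi(s,r,v)+O(T^{\gamma-1})$ to $I_1$. There are $O(T^{4/5})$ dips. Hence $I_k$ differs from the sum of $\prod_l\phi(s_l,r_l,v_l)$ over ordered $k$-tuples of distinct dips by $O(T^{-1/6}(1+I_1)^{k-1})$.

The expectation of this sum on $\mathcal E$ therefore has the limit (6.7). The Bonferroni inequalities now give
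$$E\prod_{\text{dips}}(1-\phi)\to\exp\Big(-\int\phi\,d\Pi\Big).$$
This is Poisson convergence on compact sets.

It remains to exclude extreme speeds. On $\mathcal E$, a dip with $r\le\Lambda$ contributes at least $\Lambda/T$ to $\int_J|S'|\,1\{|S|\le2\Lambda/T\}\,dt$, at times when $|S'|\in[v/2,2v]$. By lemma 1(a), the expected number on $\mathcal E$ of such dips with $v\notin[1/x,x]$ is $O(1/x)$, uniformly in $m$. ■

**Proof of theorem 2:**

Put $\zeta=B^{-2}T^{2\beta}|\psi_{f_0}|^2$ and $w(s)=s^{-2a-2\beta}$. In integrals with respect to $s$, functions of $t$ are evaluated at $t=Ts$. We have to study
$$X:=\pi B^{-2}T^{2\beta-1}d_{\mathcal F}(g,\xi_m)=\int_0^\infty Q\zeta\,ds .$$
For $s\ge s_1$, the functions $u$ and $\zeta$ equal $s^{-2a}$ and $s^{-2\beta}$ up to factors $1+O(T^{-c})$. In particular $\int_{s_1}^\infty u\zeta\,ds=T^{o(1)}$. Let
$$c_*=2\int_0^\infty w(s)e^{-s^{-2a}}ds=\Gamma(1+\kappa)/a .$$

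By (6.4) and $2a-2\beta>-1$, the range $s\le s_1$ contributes
$$O_P\Big(T^{2\beta-1}/m+\log T\int_0^{s_1}s^{2a-2\beta}ds\Big)=o_P(1).$$

Fix $\Lambda\ge1$ and put $\rho=\Lambda/T$. Define
$$G_\rho(z)=(|z|^{-2}-\rho^{-2})_+,\qquad M_\rho=G_1-G_\rho,\qquad Q_0=Q-uG_1(S).$$
Then $Q=Q_0+uM_\rho(S)+uG_\rho(S)$. Let $X_1,X_2,X_3$ be the integrals of these three terms against $\zeta\,ds$ over $[s_1,\infty)$.

*The term $X_1$.* On $|S|\le1$ we have $Q_0=1-2\operatorname{Re}(\mu/S)+u$, so $|Q_0|\le2(1+u)/|S|$. On $|S|>1$ we have $Q_0=Q$. Lemma 1(a) and (6.1) give
$$E|Q_0|^{3/2}\le C(1+u)^{-3/2}.$$
The function $s^{-2\beta}/(1+s^{-2a})$ is integrable. So, up to an arbitrarily small error in $L_1$, we may restrict $s$ to a compact subset of $(0,\infty)$ and truncate $Q_0$ at a fixed level.

For $s\ne s'$, the pair $(Z(Ts),Z(Ts'))$ tends in law to $(N_1,N_2)$. Moreover $Q_0$ is unchanged by a common rotation of $\mu$ and $Z$. Hence the means of the truncated variables converge and their covariances tend to zero. By dominated convergence, $X_1$ tends in probability to a constant $b_1=b_1(a,\beta)$.

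*The mean of $X_2$.* The function $M_\rho$ vanishes outside the unit disc and has Lipschitz constant $O(\rho^{-3})$. It satisfies
$$M_\rho\le\rho^{-2},\qquad\|M_\rho\|_1=2\pi\log(1/\rho),\qquad\|M_\rho\|_2^2\le C\rho^{-2}.$$
The covariance of $S(t)$ differs from that of $N$ by $O(1/t)$. So lemma 2 gives, uniformly in $s\ge s_1$,
$$EM_\rho(S)=2e^{-u}\log\frac1\rho+\frac1\pi\int M_\rho(z)\big(e^{-|z-\mu|^2}-e^{-u}\big)dz+O(T^{-1/2}).$$
The last integral depends on $\mu$ only through $u$, and its integrand is at most $C|z|^{-1}e^{-u/2}$ in modulus. Dominated convergence yields
$$EX_2=c_*\log(T/\Lambda)+b_2+o(1),$$
with $b_2=b_2(a,\beta)$.

*The variance of $X_2$.* Consider two frequencies $t$ and $t+\tau$. If $\tau\ge\sqrt T$, the covariance matrix of $(S(t),S(t+\tau))$ is within $O(T^{-1/2})$ of that of $(N_1,N_2)$. By lemma 2, the covariance of the two values of $M_\rho$ is $O(T^{-1/2}\log^2T)$. These pairs contribute $o(1)$ to the variance.

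For smaller $\tau$ we bound $E\,M_\rho(S(t))M_\rho(S(t+\tau))$. Each of the following bounds holds with an additional factor $(1+u(t))^{-p}$, up to a negligible term $O(T^{-K})$.

- For $\tau\le\rho$, the Cauchy–Schwarz inequality and lemma 1(a) give $C\rho^{-2}$.
- For $\rho\le\tau\le1$, write $M_\rho=M_\tau+(M_\rho-M_\tau)$. The second summand is nonnegative and has integral $2\pi\log(\tau/\rho)$. Estimate the product of the first summands by the Cauchy–Schwarz inequality, the mixed products by $M_\tau\le\tau^{-2}$ and lemma 1(a), and the product of the second summands by (6.6). The total is at most $C\tau^{-2}(1+\log(\tau/\rho))^2$.
- For $1\le\tau\le\sqrt T$, (6.6) gives $C\log^2T$.

The integral of these bounds over $\tau$ is at most $C/\rho+o(T)$. Also $\int(u\zeta)^2(1+u)^{-p}dt\le CT$ for large $p$, the integral being over $t\ge s_1T$. Since $ds=dt/T$,
$$\operatorname{Var}X_2\le C/\Lambda+o(1), \tag{6.8}$$
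where $C$ does not depend on $\Lambda$.

*The term $X_3$.* By lemma 1(b), the range $s_1\le s\le\delta$ contributes nothing, except with probability at most $C\Lambda\delta+o(1)$. The same lemma shows that, with probability at least $1-C\delta$, we have $|S|\ge T^{-1}s^{-2}$ for all $s\ge1/\delta$. By lemma 1(a),
$$E[G_\rho(S);\ |S|\ge T^{-1}s^{-2}]\le C\log(\Lambda s^2).$$
So the range outside $[\delta,1/\delta]$ is negligible in probability if first $m\to\infty$ and then $\delta\to0$.

On $[\delta,1/\delta]$, lemma 3(a) shows that a dip with $r<\Lambda$ contributes asymptotically $w(s)F(r/\Lambda)/(v\Lambda)$, where
$$F(x)=\int\Big(\frac1{x^2+y^2}-1\Big)_+dy=\frac2x\arccos x-2\sqrt{1-x^2},\qquad0<x<1 .$$
By lemma 3(b), $X_3\Rightarrow\Sigma_\Lambda$. Here $\Sigma_\Lambda$ is the sum of these contributions over the points with $s>0$ and $r<\Lambda$ of a Poisson process with intensity $\Pi$.

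Put $\ell(y)=\int_0^1(1-e^{-yF(x)})\,dx$. The difference $F(x)-\pi/x$ is bounded, so
$$\ell(y)=\pi y\big(\log(1/y)+\ell_1(y)\big),$$
where $\ell_1$ has a finite limit at $0$ and $|\ell_1(y)|\le C+\log^+y$. The Laplace functional of the Poisson process gives
$$-\log Ee^{-\lambda\Sigma_\Lambda}=2\lambda\int_0^\infty we^{-s^{-2a}}\int\Big(\log\frac{v\Lambda}{\lambda w}+\ell_1\Big(\frac{\lambda w}{v\Lambda}\Big)\Big)P_s(dv)\,ds .$$
We have $\int|\log v|\,P_s(dv)\le C(1+|\log s|)$. By dominated convergence, as $\Lambda\to\infty$, the right side equals
$$c_*\lambda\log\Lambda-c_*\lambda\log\lambda+b_3\lambda+o(1),$$
with $b_3=b_3(a,\beta,\theta,\sigma)$. The Laplace transforms of $\Sigma_\Lambda-c_*\log\Lambda$ thus converge on $(0,\infty)$ to that of $c_*(L+\log c_*)+b_3$. This implies convergence in distribution.

*Conclusion.* We have shown that
$$X-c_*\log T=b_1+b_2+(X_3-c_*\log\Lambda)+(X_2-EX_2)+o_P(1).$$
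Let $m\to\infty$ and then $\Lambda\to\infty$, using (6.8) and theorem 3.2 of Billingsley (1999). This gives $X/c_*-\log T\Rightarrow L+b$, with $b=\log c_*+(b_1+b_2+b_3)/c_*$.

Finally, (2.1) and (6.4) give
$$|R_n(\mathcal F)-d_{\mathcal F}(g,\xi_m)|=O_P\big((m\omega_n/n+\omega_n^{1-2\beta})\log\omega_n\big).$$
Under the stated conditions $m\omega_n/n=O(\omega_n^{1-2\beta})$. So the difference is $o_P(T^{1-2\beta})$. ■

**Proof of theorem 3:**

Let $\Delta=\sup_{t\ge0}Q(t)(1+t^2)^{-\nu}$. Then $d_{\mathcal S}(g,\xi_m)\le R\Delta$. We first find the limit law of $\Delta$. Fix $0<\gamma<1/(a+\nu)$.

For $t\le T^{1-\gamma}$ we have $|\mu|\ge cT^a(1+t)^{-a}\ge cT^{a\gamma}$. By (6.2), for every small $\gamma'>0$ and with probability tending to one, on this range
$$Q(t)(1+t^2)^{-\nu}\le CT^{2\gamma'}\max(T^{-2a},T^{-2\nu}).$$
This is $o(T^{2-2\nu})$, because $\nu<a+1$.

For $t\ge T^{1-\gamma}$ we use $\big|\sqrt Q-|\mu/S|\big|\le1$ and $t^{-\nu}=o(T^{1-\nu})$. It follows that
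$$T^{\nu-1}\sqrt\Delta=(1+o(1))\sup_{s\ge T^{-\gamma}}\frac{s^{-a-\nu}}{T|S(Ts)|}+o_P(1).$$
By lemma 1(b), the probability that the last quotient exceeds $x>0$ for some $s\notin[\delta,1/\delta]$ is at most
$$\frac Cx\int_{s\notin[\delta,1/\delta]}s^{-a-\nu}(1+s^{-2a})^{-p}\,ds+o(1).$$
For large $p$ this integral tends to zero with $\delta$, since $a+\nu>1$.

On $[\delta,1/\delta]$, lemma 3 shows that the supremum is at most $x$ with limiting probability $\exp(-\Pi\{r<s^{-a-\nu}/x\})$, where $s$ is restricted to this interval. As $\delta\to0$ this tends to $e^{-c_\nu/x}$. So $T^{2\nu-2}\Delta$ has the asserted limit law.

It remains to show that $d_{\mathcal S}\ge(1+o_P(1))R\Delta$. By the argument above, outside an event of arbitrarily small probability,
$$\Delta=(1+o(1))\,Q(t^*)(t^*)^{-2\nu}$$
for a dip $t^*$ whose mark lies in a fixed compact subset of $(0,\infty)^3$. By lemma 3(a), $Q(t)=(1+o(1))Q(t^*)$ whenever $|t-t^*|=o(1/T)$.

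Take a density $f_*$ whose Fourier transform is supported in $[-1,1]$. For $0<h<1$ put
$$f(x)=hf_*(hx)(1+\cos t^*x).$$
This is a density, and
$$\psi_f(t)=\psi_{f_*}(t/h)+\tfrac12\psi_{f_*}((t-t^*)/h)+\tfrac12\psi_{f_*}((t+t^*)/h).$$
Its squared Sobolev norm is $(\frac12+o(1))\|f_*\|_2^2\,h\,(t^*)^{2\nu}$. Asymptotically all of it comes from the windows $|t\mp t^*|\le h$.

Choose $h$ so that the squared norm equals $R$. Then $h\asymp T^{-2\nu}=o(1/T)$, because $\nu>1/2$. Therefore
$$\frac1{2\pi}\int Q|\psi_f|^2\ge(1+o(1))\,R\,Q(t^*)(t^*)^{-2\nu}=(1+o(1))R\Delta .\qquad■$$

**Proof of theorem 4:**

Here we put $T=\sigma^{-1}\sqrt{\log m}$, so that $u(t)=e^{\sigma^2(T^2-t^2)}$. We have $d_{\mathcal F}(g,\xi_m)=\pi^{-1}\int_0^\infty Q|\psi_{f_0}|^2dt$.

For $t\le T-1$ and large $m$, we have $u\ge e^{\sigma^2T}$. By (6.4), the range $[0,T+1]$ therefore contributes $O_P(T^{-2\beta}\log T)$.

For $t\ge T+1$, we have $|\mu|\le e^{-\sigma^2T}$ and
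$$|Q-1|\le2|\mu|/|S|+u/|S|^2\le|\mu|(1+2|S|^{-2}).$$
By (6.4), replacing $Q$ by $1$ on this range causes an error $O_P(e^{-\sigma^2T})$. What remains is
$$\frac1\pi\int_{T+1}^\infty|\psi_{f_0}|^2dt\sim\frac{B^2\,T^{1-2\beta}}{\pi(2\beta-1)} .\qquad■$$
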